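# Limits of Robust Stein Estimation under Additive Outliers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nik and Weiß (2023) observed that the weight function of a Stein-type method-of-moments (Stein-MM) estimator can damp additive outliers, and they asked whether robust estimators can be obtained in this way. We study this question when each observation receives, with probability at most a fixed $\varepsilon\in(0,1)$, an independent nonnegative shift of unknown distribution. The exponential rate and the negative-binomial shape then cannot be estimated consistently. The inverse Gaussian distribution, with both parameters unknown in a compact rectangle, behaves differently. The closed-form Stein-MM estimator of its shape is consistent for every $\varepsilon<1$ if the weight depends suitably on the sample size $n$. Among regular non-random weights with asymptotic variance at most $v$, the smallest worst-case asymptotic bias has exact order $1/\ln v$ as $v\to\infty$. Hence, squared asymptotic bias plus variance is at best of order $(\ln n)^{-2}$. Over all estimators, the minimax relative mean squared error is asymptotic to a constant times $(\ln n)^{-3}$. We identify this constant in terms of a harmonic measure and a moment problem, and we construct an estimator that attains it.

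## 1 Introduction

A Stein identity characterizes a distribution by moment equations that hold for a large class of weight functions. Solving the empirical version of such an equation gives a Stein-MM estimator, often in closed form; see Arnold et al. (2001) and Ebner et al. (2023). Nik and Weiß (2023) developed such estimators for the exponential, inverse Gaussian (IG), and negative-binomial (NB) distributions, and they selected weights by asymptotic bias and mean squared error (MSE). They also added the value 5 to about 10% of the observations in exponential samples and found that sublinear weights reduce the resulting bias. They left the robustness of Stein-MM estimators as a question for future research.

We answer this question for the i.i.d. version of their experiment, with outliers of unknown size. Fix $\varepsilon\in(0,1)$, and let $\mathcal G_\varepsilon$ be the set of distributions $G$ on $[0,\infty)$ with $G(\{0\})\ge 1-\varepsilon$. We observe $n$ independent copies of
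$$X=Z+Y,\qquad Y\sim G\in\mathcal G_\varepsilon, \tag{1.1}$$
where $Z$ follows the parametric model, $Y$ is independent of $Z$, and $G$ is unknown.

Robust estimation with Stein operators was considered by Barp et al. (2019), who obtained bounded influence functions. This does not remove the bias caused by a fixed fraction of outliers. Consistency under random shifts has mainly been studied for Gaussian data (Cai and Jin, 2010; Kotekal and Gao, 2024) and for the location of a known distribution (Diakonikolas et al., 2026). The closest work is by Carpentier et al. (2021). For a Gaussian mean and a fixed fraction of nonnegative shifts, they showed by polynomial approximation that the minimax absolute error has order $(\ln n)^{-3/2}$. Their bounds match up to constant factors. We find the same order for the IG shape parameter with unknown mean, and we obtain the exact asymptotic constant by a different method. We also determine the best order attainable by choosing a non-random Stein weight.

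Section 2 briefly treats the exponential and NB distributions. Section 3 gives matching upper and lower bounds for the Stein-MM estimators of the IG distribution, and Section 4 gives the minimax risk over all estimators. Section 5 concludes. The proofs for Sections 3 and 4 are collected in Appendix A.

## 2 Stein Estimation of Contaminated Exponential and Negative-binomial Distributions

These two cases are governed by classical convolution identities (see Steutel and van Harn, 2004). With $\lambda'=(1-\varepsilon)\lambda$ and $d=\ln(1-\varepsilon)/\ln\pi$, a comparison of Laplace transforms gives
$$\mathrm{Exp}(\lambda')=\mathrm{Exp}(\lambda)*\big[(1-\varepsilon)\delta_0+\varepsilon\,\mathrm{Exp}(\lambda')\big],\qquad \mathrm{NB}(\nu+d,\pi)=\mathrm{NB}(\nu,\pi)*\mathrm{NB}(d,\pi).$$
In both equations, the last factor belongs to $\mathcal G_\varepsilon$. So neither $\lambda$ nor $\nu$ is identifiable under (1.1). If an estimator of the exponential rate has relative root MSE at most $r$ in both situations, the triangle inequality gives $\lambda-\lambda'\le r(\lambda+\lambda')$, that is, $r\ge\varepsilon/(2-\varepsilon)$.

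Stein weights approach this bound. For $f(x)=1-e^{-sx}$, the Stein-MM estimator $\overline{f'(X)}/\overline{f(X)}$ converges almost surely to
$$\lambda\,\frac{s\,l}{s+\lambda(1-l)},\qquad l=\mathbb E[e^{-sY}]\in[1-\varepsilon,1].$$
After multiplication by $2/(2-\varepsilon)$, its worst-case relative asymptotic bias tends to $\varepsilon/(2-\varepsilon)$ as $s\to\infty$, uniformly for bounded $\lambda$.

## 3 Stein Estimation of Contaminated Inverse Gaussian Distribution

From now on, $Z\sim P_\theta=\mathrm{IG}(\mu,\lambda)$, where $\theta=(\mu,\lambda)$ lies in a rectangle
$$\Theta=[\mu_{\min},\mu_{\max}]\times[\lambda_{\min},\lambda_{\max}]\subset(0,\infty)^2$$
with nonempty interior. The letter $C$ denotes positive constants, which may change from line to line. In this section, they depend only on $\Theta$ and $\varepsilon$.

With $c=\sqrt{2\lambda}$ and $b=c/(2\mu)$, the density of $P_\theta$ is $e^{cb-b^2x}p_c(x)$, where
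$$p_c(x)=\frac{c}{2\sqrt\pi}\,x^{-3/2}e^{-c^2/(4x)}\quad\text{for }x>0 \tag{3.1}$$
and $p_c(x)=0$ otherwise. The stable density $p_c$ has Laplace transform $e^{-c\sqrt s}$. The law $P_\theta$ has Laplace transform $\exp(cb-c\sqrt{s+b^2})$, and its Lévy measure has density $\frac{c}{2\sqrt\pi}\,y^{-3/2}e^{-b^2y}$.

Put $\psi_f(x)=2x^2f'(x)+xf(x)$. The Stein identity of Koudou and Ley (2014) reads
$$\mathbb E[\psi_f(Z)]=\lambda\,\mathbb E\big[(Z^2/\mu^2-1)f(Z)\big]. \tag{3.2}$$
For a distribution $P$ with mean $m$, define
$$N(P)=\int\psi_f\,dP,\qquad D(P)=\int\Big(\frac{x^2}{m^2}-1\Big)f(x)\,P(dx),\qquad T_f(P)=\frac{N(P)}{D(P)}.$$
The estimator $\hat\lambda_f$ of Nik and Weiß (2023) is $T_f$ evaluated at the empirical distribution.

We call a differentiable weight $f$ *regular* if, for every $\theta\in\Theta$, identity (3.2) holds, $D(P_\theta)\ne0$, and $f(Z)$, $Z^2f(Z)$, $Z^2f'(Z)$ are square integrable. Under these conditions, the Delta method shows for clean data that $\sqrt n(\hat\lambda_f-\lambda)$ has asymptotic variance $\mathbb E[I_\theta(Z)^2]$, where
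$$I_\theta(x)=\frac{\lambda}{N(P_\theta)}\Big[\psi_f(x)-\lambda\Big(\frac{x^2}{\mu^2}-1\Big)f(x)+\frac{2\lambda}{\mu^3}\,\mathbb E[Z^2f(Z)]\,(x-\mu)\Big]. \tag{3.3}$$

In the spirit of Hampel et al. (1986), we compare the asymptotic variance for clean data with the asymptotic bias under contamination:
$$\mathbb V(f)=\sup_{\theta\in\Theta}\mathbb E[I_\theta(Z)^2],\qquad \mathbb B(f)=\sup_{\theta,\,G}\big|T_f(P_\theta*G)-\lambda\big|.$$
The second supremum runs over $\theta\in\Theta$ and all $G\in\mathcal G_\varepsilon$ with finite mean. We set $\mathbb B(f)=\infty$ if one of the values $T_f(P_\theta*G)$ is undefined.

In contrast to Section 2, the bias can be made arbitrarily small.

**Theorem 3.1.** *Let $f_s(x)=e^{-sx}$. For all sufficiently large $s$, the weight $f_s$ is regular, and*
$$\mathbb B(f_s)\le Cs^{-1/2},\qquad \mathbb V(f_s)\le Cs^2\exp\big(\sqrt{8\lambda_{\max}s}\big).$$
*For $s_n=(\ln n)^2/(18\lambda_{\max})$, we have $\hat\lambda_{f_{s_n}}-\lambda=O_P(1/\ln n)$ under (1.1), uniformly over $\Theta\times\mathcal G_\varepsilon$.*

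Appendix A.1 contains the proof. The estimator does not use $\varepsilon$. It remains consistent if most observations are outliers, even though it contains the non-robust sample mean. However, the variance bound grows exponentially in the reciprocal bias. The next theorem shows that no weight avoids this.

**Theorem 3.2.** *There is a constant $K>0$, depending only on $\Theta$ and $\varepsilon$, such that every regular weight satisfies*
$$\mathbb B(f)\,\ln\big(e+\mathbb V(f)\big)\ \ge\ K.$$

The proof, in Appendix A.2, only uses outliers for which the law of $X$ is a mixture of two IG distributions. Together, the two theorems give the following result.

**Corollary 3.3.** *With infima taken over regular non-random weights, and as $v,n\to\infty$,*
$$\inf_{f:\ \mathbb V(f)\le v}\mathbb B(f)\ \asymp\ \frac1{\ln v},\qquad \inf_f\Big\{\mathbb B(f)^2+\frac{\mathbb V(f)}n\Big\}\ \asymp\ \frac1{(\ln n)^2}.$$

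## 4 Minimax Estimation of Contaminated Inverse Gaussian Distribution

We now admit all estimators and consider
$$R_n=\inf_{\hat\lambda}\ \sup_{\theta\in\Theta,\ G\in\mathcal G_\varepsilon}\mathbb E\big[(\hat\lambda/\lambda-1)^2\big].$$
Its asymptotics involve two constants. The first is geometric. In the complex plane, let
$$\mathcal S=\{z\neq0:|\arg z|<\tfrac\pi4\},\qquad \mathcal U=\{q\in\mathcal S:\operatorname{Re}q^2>\tfrac12\},\qquad \mathcal W=1+\overline{\mathcal S},\qquad \mathcal D=\mathcal U\setminus\mathcal W.$$
So $\mathcal D$ is the region between a hyperbola and a right-angled wedge. Let $h$ be the bounded harmonic function on $\mathcal D$ that equals 1 on the hyperbola $\partial\mathcal U$ and 0 on $\partial\mathcal W$. We set $h=0$ on $\mathcal W$.

The map $q\mapsto(1-q)^{2/3}$ straightens the corner of $\mathcal D$ at $1$. By Schwarz reflection, $h$ is the real part of a holomorphic function of $(1-q)^{2/3}$ near this corner. Therefore,
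$$h(q)=A\operatorname{Re}(1-q)^{2/3}+O(|1-q|^{4/3})\qquad(q\to1,\ q\in\mathcal D), \tag{4.1}$$
where $A>0$ is an absolute constant.

The second constant depends only on $\varepsilon$. Call $t>0$ *feasible* if there are $H_0,H_1\in\mathcal G_\varepsilon$ with
$$\int\cos(\xi\sqrt y)\,H_0(dy)=\int\cos(\xi\sqrt y)\,(p_t*H_1)(y)\,dy\qquad\text{for all }\xi\in[0,1]. \tag{4.2}$$
Let $\tau(\varepsilon)$ be the supremum of the feasible values.

**Lemma 4.1.** *We have $2.13<A<2.89$ and*
$$\frac4{\sqrt\pi}\ln\frac1{1-\varepsilon}\ \le\ \tau(\varepsilon)\ \le\ \sqrt{\frac8{1-\varepsilon}}.$$
*If $8\varepsilon/(1-\varepsilon)<\pi$, then also $\tau(\varepsilon)\le\sqrt\pi-\sqrt{\pi-8\varepsilon/(1-\varepsilon)}$.*

See Appendix A.4 for the proof. In particular, $\tau(\varepsilon)\sim4\varepsilon/\sqrt\pi$ as $\varepsilon\to0$, and $0.237<\tau(0.1)<0.272$.

Our estimator uses the moments $\overline{e^{-sX}}$ for all $s$ in the right half-plane. It is related to the minimum-distance method of Neumann and Reiß (2009). Let $L_{\theta,G}$ be the Laplace transform of $P_\theta*G$, and define the area integral
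$$d_n(\theta,G)^2=\iint_{\operatorname{Re}s>0}\big|\overline{e^{-sX}}-L_{\theta,G}(s)\big|^2\ \frac{\exp(2\sqrt{\lambda\operatorname{Re}s})}{|1+s|^4}\ d^2s,$$
where the bar denotes the sample mean. We *accept* $(\theta,G)\in\Theta\times\mathcal G_\varepsilon$ if $d_n(\theta,G)<n^{-1/2}(\ln n)^2$. Let $J_n$ be the set of $\lambda$-values of the accepted pairs, and put
$$\hat\lambda^*=\sqrt{\inf J_n\cdot\sup J_n}, \tag{4.3}$$
with $\hat\lambda^*=\lambda_{\min}$ if $J_n$ is empty.

**Theorem 4.2.** *For every fixed $\varepsilon\in(0,1)$ and every rectangle $\Theta$ as in Section 3,*
$$\lim_{n\to\infty}(\ln n)^3R_n=\frac{27\,\tau(\varepsilon)^2}{2A^3}.$$
*The estimator (4.3), which uses $\varepsilon$ and $\Theta$, attains this limit.*

The upper bound is proved in Appendix A.5 and the lower bound in Appendix A.6.

**Remark 4.3.** The domain $\mathcal D$ arises when the parameter in (3.1) is made complex. For $q\in\mathcal U$, the integral $\int|p_q|^2/p_1$ is finite, so expectations under $p_q$ are controlled by the sampling variance. For $q$ inside $\mathcal W$, we have $p_q=p_1*p_{q-1}$ with an integrable second factor, so they are controlled by the sensitivity to shifts. The exponent in Theorem 4.2 comes from the angle $3\pi/2$ of $\mathcal D$ at $q=1$.

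Some tools in the proof are borrowed. Reducing a minimax problem to its hardest pair of hypotheses follows Donoho and Liu (1991). Carpentier et al. (2021) construct such pairs by the Hahn–Banach theorem, and Polyanskiy et al. (2017) use complex analysis to bound their separation. The continuation of solutions of the heat equation to the sector $\mathcal S$ was studied by Aikawa et al. (1990).

## 5 Conclusions

Under nonnegative additive outliers, the three models of Nik and Weiß (2023) behave differently. The exponential rate and the NB shape are not identifiable. For the IG shape on a compact parameter rectangle, their estimator with an exponential weight is consistent for every fixed outlier probability below one. No regular weight has a better order of asymptotic bias at a given variance. The minimax MSE is smaller than the best value of the criterion in Corollary 3.3 by a factor of order $\ln n$.

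Theorem 3.2 concerns the asymptotic bias and variance of non-random weights. It does not cover exact finite-sample risks or data-dependent weights, and it would be interesting to know whether a natural iterated Stein-MM estimator attains the minimax rate. We have no closed forms for $A$ and $\tau(\varepsilon)$. Finally, all rates are logarithmic, and we make no claim about the ranking of the estimators at moderate sample sizes.

## A Derivations

### A.1 Proof of Theorem 3.1

Let $s\ge1$ and $L(s)=\mathbb E[e^{-sX}]$, so that $L(s)\ge(1-\varepsilon)e^{-c\sqrt s}$. Write $\mathbb E_s$ for expectation after tilting by $e^{-sX}/L(s)$. Under the tilted law, $Z$ and $Y$ remain independent, and $Z\sim\mathrm{IG}(\mu_s,\lambda)$ with $\mu_s^{-2}=\mu^{-2}+2s/\lambda$. Hence,
$$\mathbb E_s[Z]=O(s^{-1/2}),\qquad \mathbb E_s[Z^2]=\mu_s^2+\mu_s^3/\lambda=O(s^{-1}),\qquad \mathbb E_s[2sZ^2-Z]=\lambda-\lambda\,\mathbb E_s[Z^2]/\mu^2.$$
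For $j=1,2$, we have $y^je^{-sy}\le s^{-j}$ and thus $\mathbb E_s[Y^j]\le s^{-j}/(1-\varepsilon)$. Expanding $X=Z+Y$ gives, uniformly in $(\theta,G)$,
$$\mathbb E_s[2sX^2-X]=\lambda+O(s^{-1/2}),\qquad \mathbb E_s[X^2]=O(s^{-1}).$$
With $m=\mathbb E[X]\ge\mu_{\min}$,
$$T_{f_s}(P_\theta*G)=\frac{\mathbb E_s[2sX^2-X]}{1-\mathbb E_s[X^2]/m^2}. \tag{A.1}$$
This proves regularity and the bias bound for large $s$. For clean data and large $s$, we also get $|N(P_\theta)|\ge\frac\lambda2e^{-c\sqrt s}$. The bracket in (3.3) has $L^2$-norm at most $Cs$, which proves the variance bound.

For $s=s_n$, we have $L(s)\ge(1-\varepsilon)n^{-1/3}$. The functions $x^je^{-sx}$, $j=0,1,2$, are bounded by one, so
$$\overline{X^je^{-sX}}\big/L(s)=\mathbb E_s[X^j]+O_P(n^{-1/6}).$$
Moreover, $1/\overline X\le1/\overline Z=O_P(1)$. All these bounds are uniform and need no moments of $G$. The empirical version of (A.1) therefore equals $\lambda+O_P(s_n^{-1/2}+s_nn^{-1/6})$. ∎

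### A.2 Proof of Theorem 3.2 and Corollary 3.3

We may assume $\mathbb B(f)<\lambda_{\min}/2$. Take any $r$ with $\mathbb B(f)<r<\lambda_{\min}/2$, and write $N_\theta=N(P_\theta)$. By (3.2), $N_\theta=\lambda D(P_\theta)\ne0$. As an expectation in an exponential family, $N_\theta$ is continuous on the interior of $\Theta$. So it has constant sign there.

*Step 1: A small bias forces $|N_\theta|$ to decay rapidly.* Let $\theta,\theta'\in\Theta$ satisfy $c<c'$ and $b\ge b'$. The Lévy measure of $P_{\theta'}$ dominates that of $P_\theta$. Thus $P_{\theta'}=P_\theta*Q$ for a distribution $Q$ on $[0,\infty)$ with finite mean. Consequently,
$$P_w=(1-w)P_\theta+wP_{\theta'}$$
satisfies $|T_f(P_w)-\lambda|\le r$ for $0\le w\le\varepsilon$.

Let $m_w$ be the mean of $P_w$. The function
$$\Pi(w)=m_w^2\big(N(P_w)-\lambda D(P_w)\big)$$
is a polynomial of degree at most three. On $[0,\varepsilon]$,
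$$|\Pi(w)|=m_w^2\,|N(P_w)|\,\big|1-\lambda/T_f(P_w)\big|\le Cr\max(|N_\theta|,|N_{\theta'}|).$$
All norms on the cubic polynomials are equivalent, so the same bound holds at $w=1$ with a larger $C$. Since $\Pi(1)=\mu'^2N_{\theta'}(1-\lambda/\lambda')$, there is a constant $C_1=C_1(\Theta,\varepsilon)$ with
$$(c'-c)\,|N_{\theta'}|\le C_1r\max(|N_\theta|,|N_{\theta'}|).$$
As $N_{\theta'}\ne0$, it follows that
$$c'-c\ge2C_1r\quad\Longrightarrow\quad|N_{\theta'}|\le\tfrac12|N_\theta|. \tag{A.2}$$

*Step 2: Rapid decay forces a large variance.* Fix an interior point $(\mu,\lambda_0)$ of $\Theta$ and a small $\Delta>0$. Put
$$\theta_\pm=(\mu\pm\Delta,\lambda_0),\qquad \theta_j=(\mu,\lambda_j),\qquad\text{where }\ \lambda_0<\lambda_1<\lambda_2\le\frac{\lambda_0\mu^2}{(\mu-\Delta)^2}.$$
For small $\Delta$, these four points are interior, the segments from $\theta_-$ to $\theta_1$ and $\theta_2$ in the $(c,b)$-plane stay in $\Theta$, and $dP_{\theta_\pm}/dP_{\theta_j}\in L^2(P_{\theta_j})$ for $j=1,2$. These choices depend only on $\Theta$.

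By (3.3), there is a number $\beta$ such that
$$\frac{N_{\theta_1}}{\lambda_1^2}I_{\theta_1}(x)-\frac{N_{\theta_2}}{\lambda_2^2}I_{\theta_2}(x)=\Big(\frac1{\lambda_1}-\frac1{\lambda_2}\Big)\psi_f(x)+\beta\,(x-\mu).$$
Integrate against $P_{\theta_+}+P_{\theta_-}$. The last term cancels, and the Cauchy–Schwarz inequality yields
$$|N_{\theta_-}|\le|N_{\theta_-}+N_{\theta_+}|\le C\sqrt{\mathbb V(f)}\,\big(|N_{\theta_1}|+|N_{\theta_2}|\big). \tag{A.3}$$

Along both segments, $c$ increases and $b$ does not. Let
$$k=\Big\lfloor\frac{\sqrt{2\lambda_1}-\sqrt{2\lambda_0}}{2C_1r}\Big\rfloor.$$
If $k\ge1$, divide each segment into $k$ equal parts. Then (A.2) gives $|N_{\theta_j}|\le2^{-k}|N_{\theta_-}|$, and (A.3) gives $2^k\le C\sqrt{\mathbb V(f)}$. Hence, also if $k=0$,
$$1/r\le C(k+1)\le C\ln\big(e+\mathbb V(f)\big).$$
Letting $r\downarrow\mathbb B(f)$ proves Theorem 3.2.

The first lower bound in Corollary 3.3 is immediate. For the second, distinguish the cases $\mathbb V(f)\le n$ and $\mathbb V(f)>n$. The upper bounds follow from Theorem 3.1 with $s=(\ln v)^2/(18\lambda_{\max})$ and $s=s_n$, respectively. ∎

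### A.3 Two Auxiliary Results

**Lemma A.1.** *Let $\rho$ be a finite signed measure on $[0,\infty)$, and put $k(\xi)=\int\cos(\xi\sqrt y)\,\rho(dy)$.*

*(a) If $\int e^{-sy}\rho(dy)=O(e^{-1/(4s)})$ as $s\downarrow0$, then $k=0$ on $[0,1]$.*

*(b) If $k=0$ on $[0,1]$, then $\int g\,d\rho=0$ whenever $x\mapsto g(x^2)$ is bounded on $\mathbb R$ and extends to an entire function of exponential type less than one.*

*Proof.* (a) We have
$$e^{-sy}=(\pi s)^{-1/2}\int_0^\infty e^{-\xi^2/(4s)}\cos(\xi\sqrt y)\,d\xi.$$
With $r=1/(4s)$, the assumption implies that $\int_0^\infty e^{r(1-\xi^2)}k(\xi)\,d\xi$ is bounded as $r\to\infty$. The part over $\xi>1$ is bounded as well. So the entire function
$$r\mapsto\int_0^1e^{r(1-\xi^2)}k(\xi)\,d\xi$$
is bounded on the positive axis. It is also bounded for $\operatorname{Re}r\le0$ and has exponential type. By the Phragmén–Lindelöf principle in the two remaining quadrants, it is bounded, hence constant. Letting $r\to-\infty$ shows that it vanishes. Uniqueness of Laplace transforms gives (a).

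(b) Let $\tilde\rho$ be the symmetrized image of $\rho$ under $y\mapsto\pm\sqrt y$. Its Fourier transform vanishes on $[-1,1]$. By the Paley–Wiener–Schwartz theorem, $U(x)=g(x^2)$ has its spectrum in a compact subset of $(-1,1)$. So $U=U*\chi$ for an even Schwartz function $\chi$ with spectrum in $[-1,1]$. Since $\chi*\tilde\rho=0$, Fubini's theorem gives $\int U\,d\tilde\rho=0$. ∎

The next lemma is the key step of the upper bound.

**Lemma A.2.** *Let $\ell>0$, and let $\Phi$ be holomorphic on $\operatorname{Re}s>0$ with*
$$\ln|\Phi(s)|\le\min\Big\{0,\ \operatorname{Re}\sqrt s-\sqrt{\tfrac12\operatorname{Re}s}-\ell\Big\}. \tag{A.4}$$
*Then $\ln|\Phi(w^2)|\le wz-\ell\,h(1-z)$ for all $w>0$ and $0<z<1-1/\sqrt2$.*

*Proof.* The function $\varphi=-(h_x-ih_y)$ is holomorphic on $\mathcal D$, and the derivative of $h$ in direction $v$ is $-\operatorname{Re}(\varphi v)$. By reflection, $\varphi$ extends continuously to $\partial\mathcal D\setminus\{1\}$. Near the corner, $|\varphi(q)|\asymp|1-q|^{-1/3}$. Away from the corner, the two boundary curves have bounded curvature and stay at a positive distance from each other. So $\varphi$ is bounded there, by the standard gradient estimates for bounded harmonic functions.

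We first show that $\varphi(\mathcal D)\subset\mathcal S$. Translation by $v\in\overline{\mathcal S}$ maps each of $\mathcal U$ and $\mathcal W$ into itself, and $h$ is subharmonic on $\mathcal U$. Thus $h(\cdot+v)-h$ is bounded and subharmonic on $\mathcal D$, and it is nonpositive on $\partial\mathcal D$. It is therefore nonpositive on $\mathcal D$, which gives $\operatorname{Re}(\varphi e^{\pm i\pi/4})\ge0$. Since $\varphi$ is nonconstant, the open mapping theorem proves the claim.

For any $r>0$, we may now define the subharmonic function
$$u(q)=\ln\big|\Phi\big(r^2\varphi(q)^2\big)\big|-\operatorname{Re}\big[r\varphi(q)(1-q)\big]+\ell\,h(q),\qquad q\in\mathcal D.$$

On $\partial\mathcal W$, both $h$ and its derivative in direction $q-1$ vanish. So the last two terms tend to zero there, and they also do so at the corner. Hence $\limsup u\le0$ on $\partial\mathcal W$.

On the hyperbola, the gradient $-\overline\varphi$ of $h$ is parallel to the gradient $2\overline q$ of $\operatorname{Re}q^2$. Thus $r\varphi(q)=\varrho q$ for some $\varrho\ge0$. By (A.4) and $\operatorname{Re}q^2=\frac12$,
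$$\limsup u\le\operatorname{Re}(\varrho q^2)-\sqrt{\tfrac12\operatorname{Re}(\varrho^2q^2)}=\frac\varrho2-\frac\varrho2=0.$$

Finally, $u(q)\le C(1+|q|)$, whereas $\operatorname{Re}q^{3/2}\ge|q|^{3/2}\cos(3\pi/8)$ on $\mathcal D$. Apply the maximum principle to $u-\eta\operatorname{Re}q^{3/2}$ and let $\eta\downarrow0$. This gives $u\le0$ on $\mathcal D$. By symmetry, $\varphi(1-z)$ is real, hence positive. The choice $q=1-z$ and $r=w/\varphi(1-z)$ proves the lemma. ∎

### A.4 Proof of Lemma 4.1

*Bounds for $A$.* Let $d=1-1/\sqrt2$. The set $\mathcal U$ contains the disc $|q-1|<d$ and is contained in the half-plane $\operatorname{Re}q>1-d$. Replacing $\mathcal U$ by the disc increases $h$, and replacing it by the half-plane decreases $h$.

For the disc, the harmonic measure at $1-z$ is $\frac4\pi\arctan\big((z/d)^{2/3}\big)$. So $A\le\frac4\pi d^{-2/3}<2.89$.

For the half-plane, use the Schwarz–Christoffel map from the upper half-plane with derivative proportional to $\zeta^{1/2}(1-\zeta^2)^{-5/4}$. The point $\zeta=iy$ has harmonic measure $\frac2\pi\arctan y$ and is mapped to $1-z$, where
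$$z=\frac{2d}{\mathrm B(\frac34,\frac12)}\int_0^yx^{1/2}(1+x^2)^{-5/4}\,dx$$
and $\mathrm B$ is the beta function. So $A\ge\frac2\pi\big(3\mathrm B(\frac34,\frac12)/(4d)\big)^{2/3}>2.13$.

*Lower bound for $\tau$.* Let $t=-4\ln(1-\varepsilon)/\sqrt\pi$ and $u_k=(2k-1)\pi$. Let $H_0$ be the compound Poisson law with Lévy measure $2\sqrt\pi\,t\sum_{k\ge1}u_k^{-2}\delta_{u_k^2}$. This measure has total mass $\sqrt\pi\,t/4$, so $H_0(\{0\})=1-\varepsilon$. Recall the Fourier series
$$\operatorname{dist}(\xi,2\mathbb Z)=4\sum_{k\ge1}\frac{1-\cos(\xi u_k)}{u_k^2}.$$
For $\Xi\sim\mathrm N(0,2s)$, it shows that the Laplace exponent of $H_0$ equals $\frac12\sqrt\pi\,t\,\mathbb E[\operatorname{dist}(\Xi,2\mathbb Z)]$. That of $p_t$ equals $t\sqrt s=\frac12\sqrt\pi\,t\,\mathbb E|\Xi|$. They differ by at most
$$\tfrac12\sqrt\pi\,t\,\mathbb E\big[|\Xi|;\,|\Xi|>1\big]=t\sqrt s\,e^{-1/(4s)}.$$
By Lemma A.1(a), equation (4.2) holds with $H_1=\delta_0$.

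*Upper bounds for $\tau$.* Let $t$ be feasible. Integrating (4.2) against $2(1-\xi)\,d\xi$ replaces the cosine by $4\sin^2(\sqrt y/2)/y$. Hence,
$$1-\varepsilon\le4\int y^{-1}p_t(y)\,dy=8/t^2.$$
Next, for $0<v\le t$, equation (4.2) at $\xi=v/t$ gives
$$\frac\varepsilon{1-\varepsilon}\ge\int\sin^2\Big(\frac{\sqrt y}2\Big)p_v(y)\,dy=\frac v{\sqrt\pi}\int_0^\infty\frac{\sin^2(x/2)}{x^2}\,e^{-v^2/(4x^2)}\,dx\ge\frac{\sqrt\pi\,v}4-\frac{v^2}8.$$
Here we used that $x^{-2}\sin^2(x/2)$ is at most $1/4$ and has integral $\pi/4$, and that $\int_0^\infty(1-e^{-v^2/(4x^2)})\,dx=\sqrt\pi\,v/2$. If $8\varepsilon/(1-\varepsilon)<\pi$, the inequality fails between the two roots of the corresponding quadratic equation. So $t$ is at most the smaller root. ∎

### A.5 Proof of Theorem 4.2: Upper Bound

Put $\omega_n=4(A\ln n/6)^{3/2}$. The theorem states that $R_n\sim\tau(\varepsilon)^2/\omega_n^2$. This scale satisfies
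$$\tfrac12(\ln n)\,A\,\omega_n^{-2/3}=3\cdot4^{-2/3}. \tag{A.5}$$

By dominated convergence, $d_n(\theta,G)$ is continuous in the sample, so $\hat\lambda^*$ is measurable. At the true pair,
$$\mathbb E\big|\overline{e^{-sX}}-L_{\theta,G}(s)\big|^2\le n^{-1}L_{\theta,G}(2\operatorname{Re}s)\le Cn^{-1}e^{-2\sqrt{\lambda\operatorname{Re}s}}.$$
Thus $\mathbb E[d_n^2]\le C/n$, and the true pair is rejected with probability $O((\ln n)^{-4})=o(\omega_n^{-2})$. The loss of $\hat\lambda^*$ is bounded. If the true pair is accepted, then
$$|\ln(\hat\lambda^*/\lambda)|\le\tfrac12\ln(\sup J_n/\inf J_n).$$

It therefore suffices to prove the following deterministic statement. For each $n$, take any sample and any two accepted pairs, with parameters $(c_j,b_j,G_j)$, $j=0,1$, and $c_0\le c_1$. Then
$$t_n:=\omega_n(c_1/c_0-1)\quad\text{satisfies}\quad\limsup t_n\le\tau(\varepsilon). \tag{A.6}$$

Let $L_0,L_1$ be the two Laplace transforms. Apply the triangle inequality to the two distances, and then the sub-mean-value inequality for $|L_0-L_1|^2$ on discs of radius one. For $\operatorname{Re}s>1$, this gives
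$$|L_0(s)-L_1(s)|\le Cn^{-1/2}(\ln n)^2\,|1+s|^2\exp\Big(-c_0\sqrt{\tfrac12\operatorname{Re}s}\Big). \tag{A.7}$$
Define
$$\Phi_n(s)=C_2^{-1}e^{\sqrt s}\,(L_0-L_1)(1+s/c_0^2),\qquad \operatorname{Re}s>0.$$
Since $\operatorname{Re}\sqrt{s+x}\ge\operatorname{Re}\sqrt s$ for $x\ge0$, we have $|\Phi_n|\le1$ for a suitable $C_2=C_2(\Theta)$.

For large $n$, condition (A.4) holds with $\ell=\frac12\ln n-9\ln\ln n$. For $|s|\le(\ln n)^3$, this follows from (A.7). For larger $|s|$, it follows from $|\Phi_n|\le1$, because
$$\operatorname{Re}\sqrt s-\sqrt{\tfrac12\operatorname{Re}s}\ \ge\ (1-2^{-1/2})\sqrt{|s|/2}\ \ge\ \ell.$$

Fix $s>0$ and apply Lemma A.2 with $w=\omega_n\sqrt s$ and $z=1/(2s^{3/2}\omega_n)$. By (4.1) and (A.5),
$$\limsup_{n\to\infty}\ \ln|\Phi_n(\omega_n^2s)|\le\frac1{2s}-\frac3{4s}=-\frac1{4s}. \tag{A.8}$$

Let $H_{j,n}$ be the image of the measure $e^{c_jb_j-y}G_j(dy)$ under $y\mapsto\omega_n^2y/c_0^2$. The formula for the IG Laplace transform gives
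$$C_2\Phi_n(\omega_n^2s)=\int e^{-sy}\,dH_{0,n}-e^{-t_n\sqrt s}\int e^{-sy}\,dH_{1,n}+o(1).$$
The measures $H_{j,n}$ have bounded mass. Their atoms at zero are at least $1-\varepsilon$, and at least $1-\varepsilon$ times their total mass.

Pass to a subsequence along which $t_n$ tends to its upper limit $t\in[0,\infty]$ and $H_{j,n}\to H_j$ vaguely on $[0,\infty)$. In a vague limit, the atom at zero cannot decrease and the total mass cannot increase. So both properties of the atoms persist. By (A.8),
$$\Big|\int e^{-sy}\,dH_0-e^{-t\sqrt s}\int e^{-sy}\,dH_1\Big|\le C_2e^{-1/(4s)}\qquad\text{for all }s>0.$$
Letting $s\downarrow0$ shows that $t<\infty$ and that $H_0,H_1$ have equal mass. After normalization, both belong to $\mathcal G_\varepsilon$. By Lemma A.1(a), either $t=0$ or $t$ is feasible. This proves (A.6). ∎

### A.6 Proof of Theorem 4.2: Lower Bound

Rescaling the data preserves $\mathcal G_\varepsilon$ and the relative loss. So we may assume that $\Theta$ has an interior point with coordinates $c=1$ and $b>0$. Fix a feasible $t$ with corresponding $H_0,H_1$, and fix $0<\gamma<\gamma'<1$. Constants may now depend on these choices. Put
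$$a=\gamma/\omega_n,\qquad \eta=n^{-1/2}/\ln n.$$

Let $\mathcal L=L^2\big((0,\infty),e^{1/(4x)}dx\big)$. Right shifts are contractions of $\mathcal L$, and they tend weakly to zero as the shift tends to infinity. Formula (3.1) defines a holomorphic map $q\mapsto p_q$ from $\mathcal U$ to $\mathcal L$. For $q\in\mathcal U$ and $z\in\mathcal S$, direct integration and Laplace transforms give
$$\|p_q\|_{\mathcal L}=\frac{|q|}{\sqrt\pi\,(\operatorname{Re}q^2-\frac12)},\qquad \|p_z\|_{L^1}=\frac{|z|}{\sqrt{\operatorname{Re}z^2}},\qquad p_{q+z}=p_q*p_z,\qquad \partial_xp_q=\partial_q^2p_q. \tag{A.9}$$

**Claim.** For all large $n$, there are $G_0,G_1\in\mathcal G_\varepsilon$ with $\|p_{1-ta}*G_0-p_1*G_1\|_{\mathcal L}<\eta$.

We prove the claim by contradiction in Steps 1–3 and deduce the lower bound in Step 4.

*Step 1: Separation.* Suppose that the claim fails along a subsequence. The differences in the claim form a convex set of real functions. Hence, there is a linear functional $\Lambda$ of norm one, real on real functions, that is at least $\eta$ on this set. For $y\ge0$, put
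$$F(y,q)=\Lambda\big[p_q(\cdot-a^2y)\big],\qquad u_n(y)=F(y,1-ta),\qquad v_n(y)=F(y,1).$$
By (A.9) and scaling,
$$v_n(y)=\int u_n(y+x)\,p_t(x)\,dx. \tag{A.10}$$
Since $\mathcal G_\varepsilon$ is scale invariant, $\int u_n\,dG_0-\int v_n\,dG_1\ge\eta$ for all $G_0,G_1\in\mathcal G_\varepsilon$. Therefore,
$$(1-\varepsilon)\big(u_n(0)-v_n(0)\big)\ge\eta+\varepsilon\,(\sup v_n-\inf u_n).$$
We have $\inf u_n\le\inf v_n$ by (A.10), and $v_n(y)\to0$ as $y\to\infty$. Thus $\sup v_n-\inf u_n\ge\|v_n\|_\infty$. After dividing $\Lambda$ by $u_n(0)-v_n(0)$, we may assume that
$$u_n(0)-v_n(0)=1,\qquad \|v_n\|_\infty\le\frac1\varepsilon,\qquad \|\Lambda\|\le\frac1\eta,\qquad \int u_n\,dG_0\ge\int v_n\,dG_1 \tag{A.11}$$
for all $G_0,G_1\in\mathcal G_\varepsilon$.

*Step 2: Passage to an entire limit.* For $z\in\overline{\mathcal S}$,
$$\operatorname{Re}(z+a)^2\ge\operatorname{Re}z^2+a|z+a|/\sqrt2.$$
Write $q=1+a\zeta$. This inequality, (A.9), and (A.11) give, uniformly in $y$,
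$$|F(y,q)|\le\frac1{a\eta}\quad\text{on }\overline{\mathcal U}+a,\qquad |F(y,q)|\le C|\zeta|\quad\text{on }\mathcal W+a.$$
On $\overline{\mathcal D}+a$, we have $|\zeta-2|\ge1/\sqrt2$. So $F/(\zeta-2)$ is holomorphic and bounded by $C/(a\eta)$ there, and it is bounded by $C$ on $\partial\mathcal W+a$. The maximum principle, applied to the logarithm of its modulus, yields
$$|F(y,1+a\zeta)|\le C(2+|\zeta|)\exp\Big(h\big(1+a(\zeta-1)\big)\ln\frac1{a\eta}\Big)$$
on $\mathcal D+a$. The same bound holds on $\mathcal W+a$.

Now $\ln(1/(a\eta))\sim\frac12\ln n$. By (4.1) and (A.5), the exponent is at most $3(\gamma|\zeta-1|/4)^{2/3}+o(1)$, locally uniformly in $\zeta$. Since $\gamma<\gamma'$, we obtain
$$\limsup_n\ \sup_{y\ge0}\ \sup_{|\zeta+t|\le R}|F(y,1+a\zeta)|\le C\exp\big(3(\gamma'R/4)^{2/3}\big)$$
for every $R\ge0$, with $C$ independent of $R$.

The function $p_q$ vanishes to infinite order at $x=0$. So the last identity in (A.9) gives $\partial_yF=-\partial_\zeta^2F$. Apply Cauchy's estimate at $\zeta=-t$ with $R=4k^{3/2}/\gamma'$, and then Stirling's formula. With $0^0=1$, we get for every $k\ge0$ that
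$$\limsup_n\|u_n^{(k)}\|_\infty\le C\,(2k)!\,e^{3k}k^{-3k}\Big(\frac{\gamma'}4\Big)^{2k}\le C\sqrt{k+1}\ \gamma'^{\,2k}\frac{k!}{(2k)!},$$
with constants independent of $k$.

By the Arzelà–Ascoli theorem, a subsequence of $u_n$ converges locally uniformly on $[0,\infty)$, with all derivatives, to a function $u$ that obeys the same bounds. Hence $u$ is bounded and equals its Taylor series at zero. The coefficient of $x^{2k}$ in $u(x^2)$ has modulus at most $C\sqrt{k+1}\,\gamma'^{\,2k}/(2k)!$. So $u(x^2)$ is entire of exponential type at most $\gamma'$.

*Step 3: Contradiction.* Put $v(y)=\int u(y+x)p_t(x)\,dx$. By bounded convergence in (A.10) and (A.11),
$$u(0)-v(0)=1,\qquad \int u\,dG_0\ge\int v\,dH_1\quad\text{for all }G_0\in\mathcal G_\varepsilon.$$
By (4.2) and Lemma A.1(b), $\int v\,dH_1=\int u\,dH_0$. Thus $H_0$ minimizes $\int u\,dG_0$ over $\mathcal G_\varepsilon$. Writing $H_0=(1-\varepsilon)\delta_0+\varepsilon Q$, we conclude that $u=\inf u$ holds $Q$-almost surely.

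Choose $\xi>0$ with $\gamma'+2\xi<1$, and consider
$$g(y)=\big(u(y)-\inf u\big)\sin^2(\xi\sqrt y)\ge0.$$
Then $\int g\,dH_0=0$. Lemma A.1(b) shows that $g$ also has integral zero against $p_t*H_1$. This density is positive on $(0,\infty)$, so $g\equiv0$ and $u$ is constant. But then $v=u$, which contradicts $u(0)-v(0)=1$. The claim is proved.

*Step 4: Two indistinguishable IG models.* Put $c_0=1-ta$ and $c_1=1$. With $G_0,G_1$ from the claim, let
$$g_j(x)=e^{-b^2x}\,(p_{c_j}*G_j)(x).$$
After normalization, $g_j$ is the density of a distribution $Q_j$ in model (1.1). Its IG coordinates are $(c_j,b)$, which lie in $\Theta$ for large $n$. Its outlier law is proportional to $e^{-b^2y}G_j(dy)$ and therefore belongs to $\mathcal G_\varepsilon$.

We have $g_1\ge(1-\varepsilon)e^{-b^2x}p_1$, and $x^{3/2}e^{-b^2x}$ is bounded. So the claim gives
$$\int(\sqrt{g_0}-\sqrt{g_1})^2\le\int\frac{(g_0-g_1)^2}{g_1}\le C\eta^2.$$
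Since $\int g_1\ge(1-\varepsilon)e^{-b}$, normalization increases this bound by at most a constant factor. The squared Hellinger distance of $Q_0$ and $Q_1$ is thus $o(1/n)$, and $\int\min(dQ_0^n,dQ_1^n)\to1$.

Let $\lambda_j=c_j^2/2$. Every estimator satisfies
$$\max_{j=0,1}\mathbb E_{Q_j^n}\Big[\Big(\frac{\hat\lambda}{\lambda_j}-1\Big)^2\Big]\ \ge\ \frac1{2\lambda_1^2}\int\sum_{j=0}^1(\hat\lambda-\lambda_j)^2\,\min(dQ_0^n,dQ_1^n)\ \ge\ \big(1-o(1)\big)\frac{(\lambda_1-\lambda_0)^2}{4\lambda_1^2}.$$
The right-hand side is asymptotic to $(ta)^2=\gamma^2t^2/\omega_n^2$. Letting $\gamma\uparrow1$ and taking the supremum over feasible $t$ gives $\liminf\omega_n^2R_n\ge\tau(\varepsilon)^2$. Together with Appendix A.5, this proves Theorem 4.2. ∎
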